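# The asymptotic number of hidden units of Boltzmann machines

Claude

*Autonomous unpublished manuscript*

## Abstract

The auto-associative set of a Boltzmann machine consists of the observable parts of its states of minimal energy. Moser and Kameda showed that some subsets of $\{0,1\}^n$ require about $2^{n/5}$ hidden units to be memorized in this way, and known quadratization methods memorize any nonempty subset with $O(2^{n/2})$. We show that

$$(1+o(1))\sqrt{\frac83\cdot\frac{2^n}{n}}$$

hidden units suffice for every nonempty subset and are necessary for almost all. We obtain equally sharp results for boolean functions and for vector sets of a given superpolynomial size. For layered machines with at least two hidden layers, the constant $8/3$ is replaced by $16/3$, whatever the number of layers.

## 1. Introduction

A Boltzmann machine is a network of binary units with symmetric connections. At low temperature its equilibrium distribution concentrates on the states of least energy, so it can serve as a memory for a set of vectors. The energy is only a quadratic function, and most sets can be memorized only with the help of hidden units. The question is how many are needed.

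Moser and Kameda [MoK90] proved that a machine with $N$ units has an equivalent one described by $N^5$ bits. They concluded that some subsets of $\{0,1\}^n$ need $2^{(n-1)/5}$ hidden units. The standard bound $2^{O(N^3)}$ on the number of quadratic threshold functions raises this to $\Omega(2^{n/3})$. In the other direction, Anthony, Boros, Crama and Gruber [ABCG17] proved that every real function on $\{0,1\}^n$ is the minimum of a quadratic polynomial over $O(2^{n/2})$ auxiliary bits. Hence $O(2^{n/2})$ hidden units suffice for every nonempty set. Their matching lower bound is a dimension argument about real-valued functions and does not apply to sets. These are the best earlier bounds known to us.

We improve both and show that the answer is asymptotically $\sqrt{8/3}\,\sqrt{2^n/n}$. The closest result of this kind concerns circuits of threshold gates, where Lupanov [Lup73], following Nechiporuk [Nec64], found the asymptotic size $2\sqrt{2^n/n}$. As in that work, we keep the data in the weights and use a much smaller circuit to read them. Two things are different here. All memorized vectors must have exactly the same energy, and each connection has to carry $3n/4$ bits, whereas Lupanov's constant corresponds to $n/2$.

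The proof builds on three older ideas: Chow's parameters for threshold functions [Cho61], Lindström's triangular construction for coin weighing [Lin65, Bsh09], and codes for write-once memories [RiS82, CGM86].

The definitions follow below. Section 2 develops three building blocks, combines them into a machine that stores a table, and proves the matching lower bound. The main result is Theorem 3. Section 3 treats layered machines.

### 1.1 Machines and energy

A machine has $n$ observable and $l$ hidden units, and $N=n+l$. A state is a vector $s=(x,h)\in\{0,1\}^n\times\{0,1\}^l$. Its energy is

$$E(s)=-\sum_{i<j}w_{ij}s_is_j+\sum_i\Theta_is_i,$$

with rational coefficients. Units $i$ and $j$ are *connected* if $w_{ij}\ne0$. Since $s_i^2=s_i$ and additive constants are irrelevant, every rational polynomial of degree at most two defines a machine.

### 1.2 Auto-associative sets

A *ground state* is a state of minimal energy. The *auto-associative set* of a machine [MoK90] is

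$$\{x\mid (x,h)\text{ is a ground state for some }h\}.$$

For a nonempty vector set $A$, let $H(A)$ be the least number of hidden units of a machine whose auto-associative set is $A$.

We write $\log$ for the binary logarithm, $[m]$ for $\{1,\dots,m\}$, and $|z|$ for the number of ones in $z$. The notation $a\sim b$ means $a/b\to1$. "Almost all" means all but a fraction tending to zero.

## 2. General machines

### 2.1 Circuits

Our circuits consist of NOT gates and two-input AND gates. A *penalty* is a polynomial of degree at most two whose values on binary arguments are nonnegative integers. The following fact is well known; see [MoK90, Bia08].

**Lemma 1:** Given a circuit, introduce one unit for each input and each gate. There is a penalty which vanishes exactly when all gates have their correct values.

**Proof:** Add up $(a+c-1)^2$ for each gate $c=\neg a$ and $ab-2(a+b)c+3c$ for each gate $c=a\wedge b$. ∎

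### 2.2 Triangular forms

Let $t$ be a large integer, and put

$$m=2^t,\qquad c=5\lceil\log t\rceil,\qquad b=2^c,\qquad M=bm,\qquad L=\lfloor t/2-t^{2/3}\rfloor .$$

Note that $b\le(2t)^5$. The connections between $b$ units and $M$ other units have $bM$ degrees of freedom. We arrange them in triangular order, so that almost every one can be multiplied by an arbitrary $L$-bit integer using binary activities only.

Define

$$F_1=\begin{pmatrix}1&0\\0&0\end{pmatrix},\quad F_2=\begin{pmatrix}0&0\\0&1\end{pmatrix},\quad F_3=\begin{pmatrix}0&1\\0&0\end{pmatrix},\quad F_4=\begin{pmatrix}0&1\\-1&0\end{pmatrix},$$

and the $1\times2$ matrices $D_0=(1\ \ 0)$ and $D_1=(1\ \ {-1})$. A *type* is a word $\tau\in\{1,2,3,4\}^c\times\{0,1\}^t$. There are $bM$ types, and we order them lexicographically. Each type defines the $b\times M$ matrix

$$\Phi_\tau=F_{\tau_1}\otimes\dots\otimes F_{\tau_c}\otimes D_{\tau_{c+1}}\otimes\dots\otimes D_{\tau_{c+t}} .$$

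The $D$-factors are a form of the coin-weighing construction of [Lin65, Bsh09], which produces large powers of two on the long side of the matrix. The $F$-factors make these powers selectable from the short side.

Call $\tau$ *good* if at least $c/5$ of its first $c$ letters equal 4 and at least $L$ of its last $t$ letters equal 1. Let $\mathcal T$ be the set of good types. By Chebyshev's inequality,

$$|\mathcal T|\sim bM. \tag{1}$$

**Lemma 2:** For each $\tau\in\mathcal T$ there are vectors $\alpha_{\tau,0},\dots,\alpha_{\tau,L-1}\in\{0,1\}^b$ with disjoint supports and a vector $\beta_\tau\in\{0,1\}^M$ such that

$$\alpha_{\tau,i}^T\Phi_\tau\beta_\tau=2^i,\qquad\qquad \alpha_{\tau,i}^T\Phi_{\tau'}\beta_\tau=0\quad\text{for all }\tau'>\tau .$$

Each entry of these vectors can be computed from its indices in time polynomial in $t$.

**Proof:** Let $e_0=(1,0)^T$, $e_1=(0,1)^T$ and $\mathbf 1=(1,1)^T$. Put

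$$I=\{\nu\le c\mid\tau_\nu=4\},\qquad I'=\{\nu>c\mid\tau_\nu=1\}.$$

For $\mu\in\{0,1\}^I$, let $a_\mu\in\{0,1\}^b$ be the tensor product over $\nu\le c$ whose $\nu$-th factor is $e_0$, $e_1$, $\mathbf 1$ or $e_{\mu_\nu}$, according as $\tau_\nu$ is 1, 2, 3 or 4. For $\zeta\in\{0,1\}^{I'}$, let $a'_\zeta\in\{0,1\}^m$ be the tensor product over $\nu>c$ whose factor is $\mathbf 1$ if $\tau_\nu=0$ and $e_{\zeta_\nu}$ if $\tau_\nu=1$. The vectors $a_\mu$ have disjoint supports, and so do the vectors $a'_\zeta$.

Multiplying factor by factor gives

$$a_\mu^T\Phi_\tau(a_{\mu'}\otimes a'_\zeta)=\begin{cases}(-1)^{|\mu|+|\zeta|}&\text{if }\mu'\text{ is the complement }\bar\mu\text{ of }\mu,\\0&\text{otherwise.}\end{cases}$$

If $\tau'>\tau$, then $\tau'_\nu>\tau_\nu$ for some $\nu$. The $\nu$-th factor of $a_\mu^T\Phi_{\tau'}(a_{\mu'}\otimes a'_\zeta)$ is then one of

$$e_0^TF_2e_0,\quad e_0^TF_3e_0,\quad e_0^TF_4e_0,\quad e_1^TF_3e_1,\quad e_1^TF_4e_1,\quad \mathbf 1^TF_4\mathbf 1,\quad D_1\mathbf 1 .$$

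All of these are zero.

List the words of even weight in $\{0,1\}^I$ and in $\{0,1\}^{I'}$ lexicographically, as $\mu_0,\mu_1,\dots$ and $\zeta_0,\zeta_1,\dots$. Since $\tau$ is good, the lists have at least $t/2\ge L$ and at least $2^{L-1}$ members, respectively. The binary vectors

$$\alpha_{\tau,i}=a_{\mu_i},\qquad \beta_\tau=\sum_{i=0}^{L-1}\ \sum_{r=0}^{2^i-1}a_{\bar\mu_i}\otimes a'_{\zeta_r}$$

satisfy the required equations. Word number $r$ in either list is the binary expansion of $r$ followed by a parity bit. Thus an entry can be found by inspecting the bits of its index and comparing integers. ∎

### 2.3 Coding by orderings

Consider $m$ cells, and let $\mathcal U=\{0,\dots,2^{L-1}-1\}^m$. We store information in a vector $u\in\mathcal U$ and a permutation $\pi$ of $[m]$, which together hold about $\frac32tm$ bits. A single state of our machine will reveal $u$, but only one initial segment of $\pi$. Call $z\in\{0,1\}^m$ a *$\pi$-prefix* if

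$$\{j\mid z_j=1\}=\{j\mid\pi(j)\le|z|\}.$$

The next lemma shows that this restricted access loses almost nothing. As in linear write-once codes [RiS82, CGM86], we read a word as the sum of the labels of the cells that are switched on.

**Lemma 3:** Let $t\to\infty$, $w/t\to\infty$ and $w=m^{o(1)}$. There are an integer $R$ with $Rw\sim\frac32tm$ and a circuit $\mathrm{Dec}(r,u,z)$ of size $m^{1+o(1)}$ with the following property. For any $T_1,\dots,T_R\in\{0,1\}^w$ there are $u\in\mathcal U$ and a permutation $\pi$ such that, for each $r\in[R]$:

1. for every $\pi$-prefix $z$, the output $\mathrm{Dec}(r,u,z)$ is either $T_r$ or "fail";
2. for some $\pi$-prefix $z$, the output is $T_r$.

**Proof:** Put

$$\ell=t-\lceil\log(wt^5)\rceil,\quad \rho=\lceil w/\ell\rceil,\quad \mu=\Big\lfloor\frac m{\rho2^\ell}\Big\rfloor,\quad R_1=\lfloor(1-1/t)\mu2^\ell\rfloor .$$

Then $\ell\sim t$, $\rho\sim w/t$, $\mu\ge t^5$ and $R_1w\sim tm$. Pad the words with zeros so that each consists of $\rho$ fields of $\ell$ bits.

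A *label* is a pair $(\nu,\gamma)\in[\rho]\times\{0,1\}^\ell$. Give each label to $\mu$ cells, with no cell receiving two labels. If cell $j$ has label $(\nu,\gamma)$, let $V_j$ be the word with $\gamma$ in field $\nu$ and zeros elsewhere. For unlabelled cells let $V_j=0$.

Choose independent uniform masks $B_1,\dots,B_{\lceil R_1/t\rceil}\in\{0,1\}^{\rho\ell}$. With $T_0=0$, define

$$\Delta_r=T_{r-1}\oplus T_r\oplus B_{\lceil r/t\rceil}\qquad(1\le r\le R_1).$$

Fix a label $(\nu,\gamma)$, and let $X$ count the indices $r$ for which field $\nu$ of $\Delta_r$ equals $\gamma$. Grouping the indices by their masks writes $X$ as a sum of independent variables with values in $[0,t]$. Its mean is $R_1/2^\ell\le\mu':=(1-1/t)\mu$. The Chernoff bound gives

$$\Pr(X>\mu)\le\Pr\big(X\ge(1+1/t)\mu'\big)\le e^{-\mu'/(3t^3)}\le e^{-t^2/6}.$$

There are at most $2^t$ labels. So we can fix the masks such that $X\le\mu$ for every label.

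For $r=1,\dots,R_1$ in turn, select $\rho$ unused cells whose labels are the $\rho$ fields of $\Delta_r$ with their positions. No label runs out. Let $\pi$ rank the cells in order of selection, with the unselected cells last. For the $\pi$-prefix $z$ with $|z|=r\rho$ we have

$$T_r=\bigoplus_{j:\,z_j=1}V_j\ \oplus\ \bigoplus_{r'\le r}B_{\lceil r'/t\rceil}. \tag{2}$$

The masks occupy at most $R_1\rho+\rho\ell\le2m$ bits. Store them in the first $2m$ of the $m(L-1)$ bits of $u$. In the remaining bits store $R_2=\lfloor m(L-3)/w\rfloor$ further words directly. Since $R_2w\sim tm/2$, we can take $R=R_1+R_2$.

For $r>R_1$ the decoder copies the appropriate word from $u$. For $r\le R_1$ it evaluates (2) if $|z|=r\rho$, and fails otherwise. This takes $m\,w^{O(1)}=m^{1+o(1)}$ gates. ∎

### 2.4 Storing a table

We now combine the three lemmas. The theorem concerns an arbitrary sequence of instances with $S\to\infty$.

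**Theorem 1 (upper bound):** Let $T_1,\dots,T_P\in\{0,1\}^w$, where $Pw\le S$ and $w/\log S\to\infty$. Let $C$ be a circuit, and suppose that $n$, $w$ and the size of $C$ are at most $S^{o(1)}$. If

$$A=\{x\in\{0,1\}^n\mid C(x,k,T_k)=1\text{ for some }k\in[P]\}$$

is nonempty, then

$$H(A)\le(1+o(1))\sqrt{\frac{8S}{3\log S}} .$$

**Proof:** The construction has five steps.

*Step 1: layout.* Fix $0<\epsilon<1/10$ and let $t=\lfloor(1/2-\epsilon)\log S\rfloor$. Use the notation of Sections 2.2 and 2.3. Let $g$ be the least integer with $\binom g2|\mathcal T|Rw\ge S$. By (1) and Lemma 3,

$$|\mathcal T|Rw\sim\tfrac32tM^2=S^{1-2\epsilon+o(1)}.$$

Therefore, for large $S$,

$$g=S^{\epsilon+o(1)},\qquad g^2\le m,\qquad gM\sim\sqrt{\frac{4S}{3t}}. \tag{3}$$

A *row* is a triple $a=(p,q,\tau)$ with $1\le p<q\le g$ and $\tau\in\mathcal T$. Distribute the table over the rows in lexicographic order, $R$ words to a row, and fill unused places with zeros. Lemma 3 encodes the words of row $a$ by a pair $(u_a,\pi_a)$.

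*Step 2: units.* There are three kinds of hidden units.

The *memory units* form $g$ groups $\sigma_1,\dots,\sigma_g\in\{0,1\}^M$. Each group is divided into $m$ blocks of $b$ units. We write $\sigma_p^j$ for block $j$ of group $p$, and $\sigma_{p\nu}$ for unit $\nu$ of that group.

The *free units* hold a table index $k$ in binary, and bits $y_{ji}$ for $j\in[m]$, $0\le i<L$. Write

$$Y_j=\sum_i2^iy_{ji}=2U_j+z_j,\qquad z_j=y_{j0},$$

so that $U\in\mathcal U$ and $z\in\{0,1\}^m$.

The *gate units* belong to a circuit with inputs $x,k,y$. It finds the row $a=(p,q,\tau)$ and the position $r$ of table entry $k$, and computes:

- a flag, which is 1 exactly when $k\in[P]$, $\mathrm{Dec}(r,U,z)$ returns a word $T$, and $C(x,k,T)=1$;
- indicator bits $o_{p'q'}$, $o_{\tau'}$ and $o_{p'}$ of the conditions $(p',q')=(p,q)$, $\tau'=\tau$ and $p'\in\{p,q\}$, for all pairs, good types and groups;
- the vector $\beta=\beta_\tau$, and the vector $\alpha\in\{0,1\}^M$ whose $j$-th block is $\sum_iy_{ji}\alpha_{\tau,i}$;
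- the binary digits of $Z_\nu=p\alpha_\nu+q\beta_\nu$ for each coordinate $\nu\in[M]$;
- the binary digits of the nonnegative integer
$$G=4m\sum_j\binom{Y_j}2+m^2-\binom{|z|+1}2 .$$

If $k\notin[P]$, the outputs other than the flag are arbitrary.

The row and position are found by division and by lookup in lists of at most $g^2$ pairs and $bM$ types. By Lemmas 2 and 3, the whole circuit has $m^{1+o(1)}$ gates. By (3), the number of hidden units is

$$gM+m^{1+o(1)}\sim\sqrt{\frac{8S}{3(1-2\epsilon)\log S}} . \tag{4}$$

In the polynomials below, $Z_\nu$ and $G$ stand for the linear forms in the units holding their digits. Let $\Pi$ be the sum of the penalty of Lemma 1 and

$$(1-\text{flag})+\sum_{p',\nu}(1-o_{p'})\sigma_{p'\nu}+\sum_\nu\Big(\sum_{p'}p'\sigma_{p'\nu}-Z_\nu\Big)^2 . \tag{5}$$

Then $\Pi$ is a penalty. Call a state *legal* if $\Pi=0$. The numbers $0,p,q,p+q$ are distinct. Hence a state is legal exactly when the gates are correct, the flag is 1, $\sigma_p=\alpha$, $\sigma_q=\beta$, and all other groups are zero.

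*Step 3: the energy wanted for one row.* Fix a row $a$. Put

$$\kappa_{aj}=\pi_a(j)-8m\,u_{aj},\qquad \delta_j=Y_j-2u_{aj}.$$

With $\binom\delta2=\delta(\delta-1)/2$ for all integers $\delta$, expansion gives

$$G+\sum_j\kappa_{aj}Y_j=\Psi_a(y)+\Gamma_a, \tag{6}$$

where $\Gamma_a$ does not depend on $y$ and

$$\Psi_a(y)=\sum_j\Big[4m\binom{\delta_j}2+\pi_a(j)(\delta_j-z_j)\Big]+\Big[\sum_j\pi_a(j)z_j-\binom{|z|+1}2\Big].$$

The $j$-th bracket is zero if $\delta_j\in\{0,1\}$, that is, if $U_j=u_{aj}$. It is positive if $\delta_j\ge2$. If $\delta_j\le-1$, it is at least

$$2m|\delta_j|(|\delta_j|+1)-m(|\delta_j|+1)>0.$$

The last bracket compares a sum of $|z|$ distinct positive integers with $1+\dots+|z|$. It is nonnegative and vanishes exactly for $\pi_a$-prefixes. Thus $\Psi_a$ takes nonnegative integer values, and

$$\Psi_a(y)=0\iff U=u_a\text{ and }z\text{ is a }\pi_a\text{-prefix}. \tag{7}$$

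*Step 4: memory connections.* For integers $\xi_{aj}$ to be chosen, let

$$W=\sum_{a=(p,q,\tau)}\ \sum_{j\in[m]}\xi_{aj}\,(\sigma_p^j)^T\Phi_\tau\,\sigma_q .$$

In a legal state with row $a=(p,q,\tau)$, only groups $p$ and $q$ can be nonzero. Lemma 2 then gives

$$W=\sum_j\xi_{aj}Y_j+\sum_{j,i}\theta_{aji}y_{ji},\qquad \theta_{aji}=\sum_{\tau'\in\mathcal T,\ \tau'<\tau}\xi_{(p,q,\tau')j}\;\alpha_{\tau,i}^T\Phi_{\tau'}\beta_\tau .$$

We choose the coefficients in increasing order of type. When we reach $\tau$, the numbers $\theta_{aji}$ are already fixed for all rows of that type. So are the functions

$$J_a(U)=\sum_j\sum_{i\ge1}(\theta_{aji}-2^i\theta_{aj0})\,y_{ji}.$$

These do not depend on $z$, which is what will make the ground energies exactly equal. Choose an integer $\lambda_\tau$ greater than $\max J_a-\min J_a$ for every row $a$ of type $\tau$, and set

$$\xi_{aj}=\lambda_\tau\kappa_{aj}-\theta_{aj0}.$$

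In every legal state with row $a$ we now have

$$W=\lambda_\tau\sum_j\kappa_{aj}Y_j+J_a(U). \tag{8}$$

*Step 5: the machine.* Define the quadratic polynomial

$$E=\Lambda\Pi+W+\sum_{\tau\in\mathcal T}\lambda_\tau o_\tau G-\sum_{a=(p,q,\tau)}\big(\lambda_\tau\Gamma_a+J_a(u_a)\big)\,o_{pq}\,o_\tau ,$$

where the integer $\Lambda$ is so large that $E>0$ in all illegal states. By (6) and (8), a legal state with row $a$ has energy

$$E=\lambda_\tau\Psi_a(y)+J_a(U)-J_a(u_a).$$

If $\Psi_a(y)=0$, this is zero by (7). Otherwise it is positive, by the choice of $\lambda_\tau$. So $E\ge0$, with equality exactly in the legal states in which $U=u_a$ and $z$ is a $\pi_a$-prefix.

In such a state the decoder does not fail, so it returns $T_k$ by Lemma 3. Since the flag is 1, we have $x\in A$.

Conversely, let $x\in A$. Choose $k$ with $C(x,k,T_k)=1$, and let $a$ be its row. Take $U=u_a$ and a $\pi_a$-prefix $z$ for which the decoder returns $T_k$. These values extend to a legal state of energy zero.

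Since $A$ is nonempty, the minimal energy is zero and the auto-associative set is $A$. The theorem follows from (4), because $\epsilon$ was arbitrary. ∎

### 2.5 Counting auto-associative sets

Instead of describing a machine by its connection strengths, we describe it by the moments of some of its ground states. This adapts Chow's argument [Cho61] to hidden units.

Fix a graph of permitted connections on the $N$ units. Let $d$ be an integer which is at least $1+N$ plus the number of edges. For a state $s$, let $\phi(s)\in\{0,1\}^d$ list the constant 1, the activities $s_i$, and the products $s_is_j$ along the edges, padded with zeros. Let $Q$ be the convex hull of $0$ and all vectors $\phi(s)$.

**Lemma 4:** For $K\ge1$, the polytope $KQ$ contains at most $\big(8K\sqrt{N/d}+3\big)^d$ integer points.

**Proof:** The number of integer points is at most the volume of $B=KQ+[-\frac12,\frac12]^d$. Let $\gamma$ be a standard Gaussian vector in $\mathbb R^d$, and let $B_2$ be the Euclidean unit ball. Urysohn's inequality [Pis89, Chapter 1] states that every convex body $B$ satisfies

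$$\Big(\frac{\operatorname{vol}B}{\operatorname{vol}B_2}\Big)^{1/d}\le\frac{\mathbb E\max_{y\in B}\langle\gamma,y\rangle}{\mathbb E\|\gamma\|_2}.$$

We have $(\operatorname{vol}B_2)^{1/d}\le\sqrt{2\pi e/d}$ and $\mathbb E\|\gamma\|_2\ge\mathbb E\|\gamma\|_1/\sqrt d=\sqrt{2d/\pi}$. The polytope $Q$ has at most $2^N+1$ vertices, each of norm at most $\sqrt d$. The usual bound for a maximum of Gaussian variables gives

$$\mathbb E\max_{y\in B}\langle\gamma,y\rangle\le K\sqrt{2d\ln(2^N+1)}+\frac d2\le\frac32K\sqrt{dN}+\frac d2 .$$

Hence $(\operatorname{vol}B)^{1/d}\le\pi\sqrt e\,\big(\tfrac32K\sqrt{N/d}+\tfrac12\big)\le8K\sqrt{N/d}+3$. ∎

For the complete graph, the factor $\sqrt{N/d}$ agrees with the known volume of the cut polytope [ADD26].

**Theorem 2:** The machines on the given graph have at most $\big(8K\sqrt{N/d}+3\big)^d$ different auto-associative sets of size at most $K$.

**Proof:** For each such set $A$, choose a machine realizing it and, for each $x\in A$, a ground state $s_x$ with observable part $x$. Then

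$$\chi(A)=\sum_{x\in A}\phi(s_x)$$

is an integer point of $KQ$. By Lemma 4, it suffices to show that $\chi$ is injective.

Suppose $\chi(A)=\chi(A')$. Write the energy of the machine chosen for $A'$, minus its minimum, as $\langle\omega,\phi(s)\rangle\ge0$. Then

$$\sum_{x\in A}\langle\omega,\phi(s_x)\rangle=\langle\omega,\chi(A)\rangle=\langle\omega,\chi(A')\rangle=0 .$$

So each $s_x$ is also a ground state of that machine, and $A\subseteq A'$. By symmetry, $A=A'$. ∎

**Remark:** In particular, $O(nN^2)$ bits identify the auto-associative set of a machine, in place of the $N^5$ bits of [MoK90]. The proof also allows real connection strengths.

### 2.6 Bounds on the number of hidden units

We consider three families $\mathcal F$ of vector sets, each with a parameter $S$, as $n\to\infty$:

**(a)** All nonempty subsets of $\{0,1\}^n$, with $S=2^n$.

**(b)** All sets $\{(x,f(x))\mid x\in\{0,1\}^n\}$, where $f$ is a boolean function, with $S=2^n$. Here there are $n+1$ observable units.

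**(c)** All $v$-element subsets of $\{0,1\}^n$, where $v\le2^{n-1}$ and $\log v/\log n\to\infty$, with $S=\log\binom{2^n}v$.

**Theorem 3:** For each of these families,

$$\max_{A\in\mathcal F}H(A)\sim\sqrt{\frac{8S}{3\log S}},$$

and almost all $A\in\mathcal F$ need asymptotically this many hidden units. In cases (a) and (b) the number is $\sqrt{\frac83\cdot\frac{2^n}n}$.

**Proof:** In case (c) we have $S\ge v\log(2^n/v)\ge v$. Thus in all cases $n=S^{o(1)}$, every member of $\mathcal F$ has at most $S$ elements, and $|\mathcal F|\ge2^S-1$.

*Lower bound.* Fix $0<\epsilon<1$ and let

$$l=\Big\lfloor(1-\epsilon)\sqrt{\frac{8S}{3\log S}}\Big\rfloor .$$

A machine with fewer hidden units can be padded with isolated ones. Apply Theorem 2 to the complete graph, with $K=S$. Here $N\sim l=S^{1/2+o(1)}$, and

$$d=1+N+\binom N2\sim(1-\epsilon)^2\frac{4S}{3\log S},\qquad 8K\sqrt{N/d}+3=S^{3/4+o(1)} . \tag{9}$$

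So at most $2^{((1-\epsilon)^2+o(1))S}=o(|\mathcal F|)$ members of $\mathcal F$ satisfy $H(A)\le l$.

*Upper bound for (a) and (b).* Cut the truth table of the indicator of $A$, or of $f$, into words of length $w=n^2$. Their total length is at most $2^n+n^2$. The circuit $C$ checks that word $k$ contains position $x$. It then checks that the bit in this position equals 1 in case (a), or equals the last observable unit in case (b). Theorem 1 applies.

*Upper bound for (c).* We use a locally decodable description, in the manner of Lupanov's local coding [Lup65]. Regard the vectors as integers, sort $A$, and cut it into chunks of $n^2$ elements, the last possibly shorter. Let chunk $j$ have $v_j$ elements and span the integer interval $I_j$.

The *record* of the chunk consists of the endpoints of $I_j$, the number $v_j$, and the rank of the chunk among the $v_j$-element subsets of $I_j$. Its length is

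$$\log\binom{|I_j|}{v_j}+O(n)=O(n^3).$$

Its first three entries determine its length, and it can be decoded in time polynomial in $n$ [Cov73].

The intervals are disjoint, so $\prod_j\binom{|I_j|}{v_j}\le\binom{2^n}v$. Hence the records have total length at most $S+O(v/n+n)=(1+o(1))S$. Pack them greedily into words of length $w=n^4$, each beginning with the number of records it contains. Every word except the last wastes $O(n^3)$ bits, so the table has at most $(1+o(1))S$ bits. A circuit of size polynomial in $n$ tests whether $x$ belongs to a chunk recorded in a given word. Theorem 1 applies again. ∎

Moser and Kameda also consider a weaker form of storage, in which a set is separated from its complement by a critical energy:

$$A=\{x\mid\min_hE(x,h)\le E_{crt}\}. \tag{10}$$

This freedom does not change the asymptotic cost.

**Corollary 1:** Case (a) of Theorem 3 remains true if sets are represented as in (10).

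**Proof:** Only the lower bound needs proof. Take $l$ and $d$ as in (9). Given a machine, choose for *every* $x\in\{0,1\}^n$ a state $s_x$ of least energy among those with observable part $x$. The sum $\chi=\sum_x\phi(s_x)$ is an integer point of $2^nQ$. By Lemma 4, it has at most $2^{((1-\epsilon)^2+o(1))2^n}$ possible values.

For each value that occurs, fix one family $(s_x^*)$ producing it. Any machine with this value satisfies $\sum_xE(s_x^*)=\sum_xE(s_x)$, and $E(s_x^*)\ge E(s_x)$ for each $x$. Hence $E(s_x^*)=E(s_x)$ for each $x$.

The set (10) is therefore cut out of the fixed points $\phi(s_x^*)$ by a homogeneous half-space of $\mathbb R^d$. These half-spaces have VC dimension $d$. By the Sauer–Shelah lemma, they cut out at most $(e2^n/d)^d=2^{O(d\log n)}=2^{o(2^n)}$ subsets. The total number of representable sets is still $o(2^{2^n})$. ∎

## 3. Layered Boltzmann machines

A *$k$-layer structured Boltzmann machine* ($k$-LSBM) has one observable layer followed by $k-1$ hidden layers, and only consecutive layers are connected. We allow empty layers. Let $H_k(A)$ be the least number of hidden units of a $k$-LSBM with auto-associative set $A$.

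Such a machine is bipartite, so it has at most about half as many connections as a general machine. With two hidden layers, this is the only loss.

**Theorem 4:** Let $k\ge3$, possibly depending on $n$. For each family of Section 2.6,

$$\max_{A\in\mathcal F}H_k(A)\sim\sqrt{\frac{16S}{3\log S}},$$

and almost all $A\in\mathcal F$ need asymptotically this many hidden units.

**Proof:** *Lower bound.* Let $l=\lfloor(1-\epsilon)\sqrt{16S/(3\log S)}\rfloor$. Separate the even layers from the odd layers. After renumbering the hidden units, the machine is supported on one of $l+1$ complete bipartite graphs. Apply Theorem 2 to each of them, with $K=S$ and $d=1+N+\lfloor N^2/4\rfloor$. Both asymptotic estimates in (9) hold for this $d$, and the additional factor $l+1$ is negligible.

*Upper bound.* It suffices to modify the machine of Theorem 1 into a 3-LSBM.

Take $g$ even and use only rows with $p\le g/2<q$. Choose $g$ least with $(g^2/4)|\mathcal T|Rw\ge S$, so that $gM\sim\sqrt{8S/(3t)}$. Put the first $g/2$ groups in the first hidden layer and the other groups in the second. Replace the two sums in (5) by the AND penalties of Lemma 1 for

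$$\sigma_{p'\nu}=o_{p'}\wedge\alpha_\nu\quad(p'\le g/2),\qquad\qquad \sigma_{p'\nu}=o_{p'}\wedge\beta_\nu\quad(p'>g/2).$$

This needs no new units. Legal states have the same description as before, so Steps 3 to 5 are unchanged. Now no two memory units in the same layer are connected.

Replace each of the remaining $m^{1+o(1)}$ units, including the observable ones, by two hidden copies, one in each hidden layer. Every product of distinct units in the energy can then be written as a product across the two layers. Add a new observable layer.

Finally, add a large multiple of the squared differences between the two copies of each unit, and between each observable unit and its copy in the first hidden layer. In a ground state all copies agree, so the auto-associative set is preserved. The result is a 3-LSBM with $(1+o(1))gM$ hidden units. Letting $\epsilon\to0$ in $t=\lfloor(1/2-\epsilon)\log S\rfloor$ gives the bound. ∎

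**Remark:** For a 2-LSBM we may take $d=(n+1)(l+1)$ in Theorem 2. This gives $H_2(A)\ge(1-o(1))2^n/n^2$ for almost all $A\subseteq\{0,1\}^n$, the order familiar from depth-two threshold circuits [KaW16]. Moser and Kameda asked whether additional layers save hidden units. For almost all sets, a second hidden layer saves an exponential factor, while all further layers together save only a vanishing fraction. Related separations between one and two hidden layers, concerning machines of polynomial size, appear in [ReD26].

## 4. Conclusion and open questions

We have determined the asymptotic number of hidden units needed to memorize a vector set, both in the worst case and for almost all sets. The moments of the ground states show that a connection can contribute at most about $3n/4$ bits to the description of a typical subset of $\{0,1\}^n$. The construction attains this limit. It recovers $n/2$ bits per connection from the order in which cells switch on, and another $n/4$ bits from the triangular forms.

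The construction uses connection strengths of very different magnitudes, and we make no claim about the time needed to reach equilibrium. The following questions remain:

- Can the constant $\sqrt{8/3}$ be attained with integer connection strengths bounded by a polynomial in the number of units?
- What is the asymptotic number of hidden units when the size of the set is polynomial in $n$?
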